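# How many faces can be recognized, at most? A sharp extrapolation bound for Gaussian classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy measured on $k$ classes can be converted into a prediction for $K>k$ classes by a formula derived in a high-dimensional limit. In finite dimension, in which direction does this formula err, and can the error be seen in the data? For Gaussian class centres with any covariance, and any log-concave noise, we show that the formula always overestimates the Bayes accuracy, and that it is the best possible upper bound. We then show that its largest error over all $K$ is within a constant factor of its error at a single other number of classes, which can be taken smaller than $k$. This gives confidence bands valid for all $K$ at once, in every dimension. We also obtain a sharp upper bound on mutual information in terms of two-class accuracy.

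## 1 Introduction

Draw $k$ classes at random from a population, and let $p_k$ be the expected accuracy of the Bayes classifier on them. Zheng, Achanta and Benjamini [1] posed the problem of predicting $p_K$ from data on $k<K$ classes. They showed that $p_k=\mathbf E[U^{k-1}]$, where the *conditional accuracy* $U$ is the probability, given the query and its class, that this class outscores a random competitor. One of their three estimators is built from the curves

$$\bar\pi_k(c)=\int_{\mathbb R}\phi(w-c)\,\Phi(w)^{k-1}\,dw,$$

where $\phi$ and $\Phi$ are the standard normal density and distribution function. One computes the *implied separation* $c_k=\bar\pi_k^{-1}(p_k)$ and predicts $\bar\pi_K(c_k)$. We call this the *high-dimensional formula*. It rests on a limit theorem of Zheng and Benjamini [2], in which the number of classes is fixed, the dimension grows, and the scores are assumed asymptotically normal.

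Applications need more than such a limit provides. Kay et al. [3] extrapolated a brain-decoding experiment to about $10^{9.5}$ images. Later methods fit regressions [4], neural networks [5] or parametric curves [6], but to our knowledge none has an error guarantee at such distances. Some assumption is unavoidable. If any two class distributions are equal or disjointly supported, then $kp_k$ is the expected number of species in a sample of size $k$, and species counts can be predicted only out to order $k\log k$ [7].

We assume Gaussian class centres and log-concave noise, as set out in Section 2. Section 3 derives a shape constraint on the law of $U$ and uses it to analyse the high-dimensional formula. Section 4 constructs confidence bands. Section 5 gives a numerical illustration and shows that neither assumption can be dropped.

*Our contribution.*

We show that $c_2>c_3>c_4>\cdots$ for every nondegenerate population of this kind. The asymptotic formula is therefore a strict inequality in every dimension, and the inequality is sharp (Theorem 3.2). In [2], checking that the implied separation does not drift with $k$ is suggested as an informal diagnostic. We prove that the drift has only one possible sign, and that checking two sizes controls all others (Theorem 3.3). These results, the shape constraint behind them (Theorem 3.1) and the information bound (Theorem 3.4) appear to be new.

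## 2 Setting

A *Gaussian population* is given by a covariance matrix $\Sigma$ and a log-concave probability density $f$ on $\mathbb R^d$, which we take upper semicontinuous. The class centres $\theta_1,\theta_2,\dots$ are i.i.d. $N(0,\Sigma)$, and a query $Y$ from class $i$ has density $f(y-\theta_i)$. The Bayes classifier ranks the classes by $f(Y-\theta_i)$, breaking ties at random.

This covers every model in which a class template $X$ and the query $Y$ are jointly Gaussian with nonsingular conditional covariance: centre $Y$ and take $\theta=\mathbf E[Y\mid X]$. In particular, it covers the optimal classifier in a Gaussian random-effects model with a fixed finite number of training examples per class. It also covers Laplace noise, logistic noise, and uniform noise on a convex body.

For $0<u<1$ put

$$q_y(u)=\max\{t\ge0:\Pr[f(y-\theta)\ge t]\ge1-u\},\qquad \eta(u)=\int q_y(u)\,dy .$$

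Since $q_y$ is a quantile function of $f(y-\theta)$,

$$p_k=\frac1k\,\mathbf E\int\max_{i\le k}f(y-\theta_i)\,dy=\int_0^1u^{k-1}\eta(u)\,du\qquad(k\ge1).\tag{1}$$

Thus $\eta$ is the density of $U$. It is nondecreasing, as in [1, Theorem 3.4], and hence finite on $(0,1)$. For any other probability density on $(0,1)$, we define $p_k$ by the last integral in (1), and $c_k=\bar\pi_k^{-1}(p_k)$ for $k\ge2$.

The curve $k\mapsto\bar\pi_k(c)$ belongs to the density $\eta_c$ given by $\eta_c(\Phi(w))=e^{cw-c^2/2}$. Equivalently, $\bar\pi_k(c)=\Pr[G+c>M_k]$, where $G$ is standard normal and $M_k$ is the maximum of $k-1$ further independent standard normals. With $d_{TV}$ denoting total variation distance,

$$|\bar\pi_k(a)-\bar\pi_k(b)|\le d_{TV}(\eta_a,\eta_b)\le|a-b|.\tag{2}$$

### 2.1 Classical inequalities

Let $\gamma$ be standard Gaussian measure. We use three published results.

- *Ehrhard's inequality* [8]. For closed convex sets $A_0,A_1$ of positive measure and $0<\lambda<1$,
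$$\Phi^{-1}\big(\gamma((1-\lambda)A_0+\lambda A_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(A_0))+\lambda\Phi^{-1}(\gamma(A_1)).$$
- *Prékopa's theorem* [9]. If $Q(y,w)$ is jointly log-concave, then $\int Q(y,w)\,dy$ is log-concave in $w$.
- *Gaussian isoperimetry* [10]. If $H$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Phi^{-1}(\Pr[H\le x+t])\ge\Phi^{-1}(\Pr[H\le x])+t/L$ for $t\ge0$.

Applied to $\pm M_k$ and to $M_k-G$, the last result gives, for every $k\ge2$,

$$\Pr[|M_k-\operatorname{med}M_k|>t]\le2\Phi(-t),\qquad |a-b|\le\sqrt2\,\big|\Phi^{-1}(\bar\pi_k(a))-\Phi^{-1}(\bar\pi_k(b))\big|.\tag{3}$$

We also need a standard sign-counting lemma [11, 12]. Let $s_0,\dots,s_n$ be alternating signs. A function $g$ has *pattern* $(s_0,\dots,s_n)$ if its domain splits into consecutive, possibly empty, intervals such that $s_ig\ge0$ on the $i$-th.

**Lemma 2.1.** *Let $g$ be integrable on $(0,1)$, not almost everywhere zero, with pattern $(s_0,\dots,s_n)$. Suppose that $\int u^rg(u)\,du=0$ for all $r$ in a set $S$ of $n$ nonnegative integers. Then for every nonnegative integer $t\notin S$, the integral $\int u^tg(u)\,du$ is nonzero and has sign $s_n(-1)^{\#\{r\in S:\,r>t\}}$.*

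**Proof.** Absorb the intervals on which $g$ vanishes almost everywhere, and merge neighbours of equal sign. This leaves $m\le n$ distinct break points. For any $m+1$ exponents, some nonzero polynomial $P$ using only those exponents vanishes at the break points. By Descartes' rule of signs, these are its only positive zeros, they are simple, and its coefficients are nonzero and alternate in sign. So $Pg$ has constant sign and $\int Pg\ne0$.

If $m<n$, choosing the exponents in $S$ gives a contradiction. Hence $m=n$. Use the exponents $S\cup\{t\}$ and give the leading coefficient the sign $s_n$. Then $\int Pg>0$, and only the term $u^t$ contributes. $\Box$

## 3 Performance extrapolation for Gaussian populations

Call a probability density $\eta$ on $(0,1)$ *admissible* if it is nondecreasing and $w\mapsto\eta(\Phi(w))$ is log-concave. The densities $\eta_c$, $c\ge0$, are the boundary case in which this function is log-linear.

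**Theorem 3.1.** *The conditional accuracy density of every Gaussian population is admissible. Moreover, $\eta(\Phi(w))=O(w^d)$ as $w\to\infty$.*

**Proof.** Put $Q(y,w)=q_y(\Phi(w))$ and

$$A(y,t)=\{x\in\mathbb R^d:f(y-\Sigma^{1/2}x)\ge t\}.$$

These sets are closed and convex, and $Q(y,w)$ is the largest $t$ with $\gamma(A(y,t))\ge\Phi(-w)$.

Take two points $(y_0,w_0)$ and $(y_1,w_1)$ with $t_i=Q(y_i,w_i)>0$, and let $(y,w)$ be their convex combination with weights $1-\lambda$ and $\lambda$. Log-concavity of $f$ gives

$$(1-\lambda)A(y_0,t_0)+\lambda A(y_1,t_1)\subset A\big(y,\,t_0^{1-\lambda}t_1^\lambda\big).$$

By Ehrhard's inequality, the set on the right has measure at least $\Phi(-w)$. Hence $Q(y,w)\ge t_0^{1-\lambda}t_1^\lambda$, so $Q$ is jointly log-concave. By Prékopa's theorem, $\eta(\Phi(w))=\int Q(y,w)\,dy$ is log-concave.

For $w>0$, the set $A(y,Q(y,w))$ contains a point with $|x|\le w$. Otherwise it would lie in a half-space of measure less than $\Phi(-w)$. Every log-concave density satisfies $f(z)\le Ce^{-a|z|}$ for some $a,C>0$. Therefore

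$$Q(y,w)\le C\exp\big(-a(|y|-\|\Sigma\|^{1/2}w)_+\big),$$

and integrating over $y$ gives the growth bound. $\Box$

This settles the direction of the error.

**Theorem 3.2.** *For every Gaussian population with $\Sigma\ne0$ and all $2\le k<K$,*

$$p_K<\bar\pi_K\big(\bar\pi_k^{-1}(p_k)\big).$$

*Equivalently, $c_k$ is strictly decreasing in $k$. For each $x\in(1/k,1)$, the supremum of $p_K$ over Gaussian populations of all dimensions with $p_k=x$ equals $\bar\pi_K(\bar\pi_k^{-1}(x))$.*

**Proof.** Let $\eta$ be any admissible density and let $c=c_k$. Monotonicity of $\eta$ gives $p_k\ge1/k$, so $c\ge0$. A concave function exceeds an affine function on an interval, so $\eta-\eta_c$ has pattern $(-,+,-)$. Lemma 2.1 with $S=\{0,k-1\}$ gives

$$p_j\ge\bar\pi_j(c_k)\quad(2\le j<k),\qquad p_K\le\bar\pi_K(c_k)\quad(K>k),\tag{4}$$

with strict inequalities unless $\eta=\eta_c$ almost everywhere.

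For a Gaussian population, the growth bound rules out $\eta=\eta_c$ with $c>0$. If $c=0$, then $p_k=1/k$. By (1), the densities $f(\cdot-\theta_1)$ and $f(\cdot-\theta_2)$ then coincide almost surely, which forces $\Sigma=0$.

For sharpness we use the simplest case of the limit in [2]. Take standard normal noise and $\Sigma=(a_d^2/d)I$, where $a_d\to c>0$. The Gram matrix of any fixed number of centres tends in probability to $c^2I$. For a query from class 1, the scores $\theta_i\cdot Y-|\theta_i|^2/2$ therefore converge jointly in law to

$$cG_i+c^2\mathbf 1\{i=1\}-c^2/2,$$

with $G_i$ independent standard normals. So $p_l\to\bar\pi_l(c)$ for every $l$. For fixed $d$, $p_k$ is continuous in $a_d$, because translation is continuous in $L^1$. By the intermediate value theorem, we can choose $a_d\to\bar\pi_k^{-1}(x)$ so that $p_k=x$ for all large $d$. $\Box$

### 3.1 Rigidity of the conditional accuracy distribution

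How far below the bound can the accuracy fall? The next theorem says that the error of the formula cannot be small at one size and large at another, however distant. Its hypothesis asks only that $j$ and $k$ be separated points on the falling part of the fitted curve.

**Theorem 3.3.** *For each $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ with the following property. Let $\eta$ be admissible, let $j,k\ge2$, and put $c=c_k$. Suppose that*

$$\bar\pi_j(c),\ \bar\pi_k(c)\in[\epsilon,1-\epsilon],\qquad|\bar\pi_j(c)-\bar\pi_k(c)|\ge\epsilon.\tag{5}$$

*Then, with $\Delta=|p_j-\bar\pi_j(c)|$,*

$$\Delta\ \le\ \sup_{K\ge2}|p_K-\bar\pi_K(c)|\ \le\ d_{TV}(\eta,\eta_c)\ \le\ C_\epsilon\,\Delta .$$

The constant does not depend on $j$, $k$, the dimension, the covariance or the noise. When $j<k$, the residual $\Delta$ can be estimated by subsampling the observed classes.

**Proof.** The first two inequalities are immediate. For the third, put $\delta=\inf_{a\in\mathbb R}d_{TV}(\eta,\eta_a)$. Let $U$ have density $\eta$, and let $W=\Phi^{-1}(U)$ have density $\rho$ and distribution function $R$. Write $J=\phi\circ\Phi^{-1}$ and $v(s)=s(1-s)$. Since $J''=-1/J<-2$, the function $J-v$ is concave on $[0,1]$. It vanishes at both endpoints, so it is nonnegative.

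*Step 1: an isoperimetric deficit.* We claim that

$$\rho(w)\ge J(s)+\delta\,v(s)^2\qquad\text{whenever } s=R(w)\in(0,1).\tag{6}$$

This is a stability form of one-dimensional isoperimetry; see [13] for estimates of this type.

A supporting line of the concave function $\log(\rho/\phi)$ at $w$ gives $a\in\mathbb R$ and $\lambda>0$ such that $\lambda\rho\le\phi(\cdot-a)$, with equality at $w$. So $\lambda\le1$, and $\phi(\cdot-a)$ is a mixture of $\rho$, with weight $\lambda$, and another probability density. It follows that $\delta\le1-\lambda$ and that

$$s':=\Phi(w-a)=\lambda s+(1-\lambda)r\quad\text{for some }r\in[0,1].$$

Concavity and nonnegativity give $(J-v)(s')\ge\lambda(J-v)(s)$. Also, $v(s')-\lambda v(s)$ is concave in $r$. It equals $\lambda(1-\lambda)s^2$ at $r=0$ and $\lambda(1-\lambda)(1-s)^2$ at $r=1$, so it is at least $\lambda(1-\lambda)v(s)^2$. Adding the two bounds gives

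$$\lambda\rho(w)=J(s')\ge\lambda J(s)+\lambda(1-\lambda)v(s)^2,$$

which proves (6).

*Step 2: an explicit comparison variable.* The map $T=R^{-1}\circ\Phi$ is continuously differentiable, and $T(G)$ has the law of $W$. By (6),

$$T'(x)\le\frac1{1+\kappa(x)},\qquad \kappa(x)=\frac{\delta\,v(\Phi(x))^2}{\phi(x)} .$$

Let $T_0'=1/(1+\kappa)$, and put $W_0=T_0(G)$ and $p_l^0=\Pr[W_0>M_l]$. Fix the additive constant in $T_0$ by requiring $p_k^0=p_k$.

Since $T-T_0$ is nonincreasing, the function $g(u)=\Pr[\Phi(W)>u]-\Pr[\Phi(W_0)>u]$ has pattern $(+,-)$. Moreover, $p_l-p_l^0=(l-1)\int u^{l-2}g(u)\,du$. Let $\sigma$ be the sign of $k-j$. Lemma 2.1 with $S=\{k-2\}$ gives $\sigma(p_j-p_j^0)\ge0$, and this also holds if $g=0$. Hence

$$\Delta\ge\sigma\big(p_j^0-\bar\pi_j(c)\big).\tag{7}$$

Put $\beta(w)=w-c-T_0^{-1}(w)$. Then

$$\Pr[W_0>w]=\Phi(c-w+\beta(w)),\qquad \beta'(w)=-\kappa(w-c-\beta(w))\le0 .$$

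Since $v\le J$, the oscillation of $\beta$ is at most $\int\kappa\le\int v(\Phi(x))\,dx=1/\sqrt\pi$. Since $p_k^0=\bar\pi_k(c)$, the function $\beta$ vanishes somewhere. So $|\beta|\le1$.

*Step 3: the deficit is visible at $j$.* Let $g_l$ be the density of $M_l$. The ratio $g_j/g_k$ is proportional to $\Phi^{j-k}$, so

$$d\Lambda=\sigma\big(g_j(w)g_k(z)-g_k(w)g_j(z)\big)\,dw\,dz$$

is a nonnegative measure on $\{w<z\}$. For bounded functions $A$ and $B$,

$$\sigma\big(\mathbf EA(M_j)\,\mathbf EB(M_k)-\mathbf EA(M_k)\,\mathbf EB(M_j)\big)=\int\big(A(w)B(z)-A(z)B(w)\big)\,d\Lambda.\tag{8}$$

Write $\Pr[W_0>w]-\Phi(c-w)=\omega(w)\beta(w)$, where

$$\omega(w)=\int_0^1\phi(c-w+t\beta(w))\,dt\in(0,1].$$

Apply (8) with $A=\omega\beta$ and $B=\omega$. Here $\mathbf EA(M_k)=0$ and $\mathbf EA(M_j)=p_j^0-\bar\pi_j(c)$, so (7) gives

$$\Delta\ge\int\omega(w)\omega(z)\big(\beta(w)-\beta(z)\big)\,d\Lambda,\tag{9}$$

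with a nonnegative integrand. Applying (8) with $A=\Phi(c-\cdot)$ and $B=1$ gives

$$\int\big(\Phi(c-w)-\Phi(c-z)\big)\,d\Lambda=|\bar\pi_j(c)-\bar\pi_k(c)|\ge\epsilon.\tag{10}$$

Choose $t$ with $\Phi(-t)=\epsilon/8$, and let $l\in\{j,k\}$. By (3), $M_l-G$ is within $2t$ of $\operatorname{med}M_l$ with probability at least $1-\epsilon/2$. Then (5) forces $|c-\operatorname{med}M_l|\le2t$, so $\Pr[|M_l-c|>3t]\le\epsilon/4$.

The measure $\Lambda$ is dominated by a product of the laws of $M_j$ and $M_k$. It therefore has mass at most $\epsilon/2$ outside the square $D=[c-3t,c+3t]^2$, and (10) yields $\int_D(z-w)\,d\Lambda\ge\epsilon/2$. On $[c-3t,c+3t]$ we have $\omega\ge\phi(3t+1)$ and $-\beta'\ge\delta\,v(\Phi(3t+1))^2$. So (9) gives

$$\Delta\ge\frac\epsilon2\,\phi(3t+1)^2\,v(\Phi(3t+1))^2\,\delta.\tag{11}$$

*Step 4: recentring.* If $\delta\ge\epsilon/2$, then $d_{TV}(\eta,\eta_c)\le2\delta/\epsilon$. Otherwise take $a$ with $\delta'=d_{TV}(\eta,\eta_a)<\epsilon/2$. Then $|\bar\pi_k(a)-\bar\pi_k(c)|\le\delta'$, so (3) gives $|a-c|\le\sqrt2\,\delta'/J(\epsilon/2)$. By (2),

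$$d_{TV}(\eta,\eta_c)\le\big(1+\sqrt2/J(\epsilon/2)\big)\,\delta'.$$

Let $\delta'$ tend to $\delta$. In both cases, (11) completes the proof. $\Box$

For example, take any sequence of Gaussian populations with $p_2\to\bar\pi_2(c)$. Then $p_K\to\bar\pi_K(c)$ uniformly in $K$ **if and only if** $p_3\to\bar\pi_3(c)$. For the purpose of extrapolation, this one observable condition replaces the asymptotic normality assumptions of [2].

### 3.2 Mutual information

Fano's inequality bounds mutual information from below in terms of accuracy. No upper bound holds in general, since a rare event on which the class is revealed exactly can carry infinite information. For Gaussian populations there is a sharp one.

**Theorem 3.4.** *Every Gaussian population satisfies*

$$I(\theta;Y)\le\mathbf E\big[-\log\Phi(-G-c_2)\big]-1,\qquad c_2=\sqrt2\,\Phi^{-1}(p_2).$$

*For each value of $p_2$ in $(1/2,1)$, the right side is the supremum of $I(\theta;Y)$ over Gaussian populations with that value.*

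**Proof.** The first step is the argument of Goc and Flamich [14, Lemma IV.1], written in terms of quantiles. Let $\bar f(y)=\int_0^1q_y$ be the density of $Y$, and put $\eta_y=q_y/\bar f(y)$ and $S_y(u)=\int_u^1\eta_y$. Then

$$I(\theta;Y)=\int\bar f(y)\int_0^1\eta_y\log\eta_y\,du\,dy.$$

Monotonicity gives $(1-u)\eta_y(u)\le S_y(u)$, and $\int_0^1\eta_y\log S_y=-1$. Therefore

$$I(\theta;Y)\le\int_0^1\eta(u)\log\frac1{1-u}\,du-1=\sum_{k\ge2}\frac{p_k-1/k}{k-1}.\tag{12}$$

By (4), $p_k\le\bar\pi_k(c_2)$ for every $k\ge2$. So we may replace $\eta$ by $\eta_{c_2}$ in (12), which gives the bound.

For sharpness, let the noise $N$ be uniform on the ball of radius $\sqrt d$, and let $\Sigma=(a_d^2/d)I$ with $a_d\to c>0$. Each $\eta_y$ is constant on its support, so (12) is an equality.

As $d\to\infty$, the variables $(d-|N|^2)/2$ and $\theta_i\cdot N$ converge jointly in law to $\xi$ and $cG_i$. Here $\xi$ is standard exponential, the $G_i$ are standard normal, and all are independent. With $Y=\theta_1+N$, we obtain, jointly for $2\le i\le k$,

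$$\tfrac12\big(d-|Y-\theta_i|^2\big)\ \Rightarrow\ c\,(G_i-\tau),\qquad\tau=G_1+c-\xi/c.$$

The Bayes classifier picks uniformly among the centres within distance $\sqrt d$ of $Y$. Hence

$$p_k\to\mathbf E\big[(1+\#\{2\le i\le k:G_i>\tau\})^{-1}\big].$$

Given $\tau$, the density of $G_1+c$ is proportional to $\phi(w-c)e^{-cw}\mathbf 1\{w>\tau\}$, and so to $\phi(w)\mathbf 1\{w>\tau\}$. Thus $G_1+c$ is exchangeable with those $G_i$, $i\ge2$, that exceed $\tau$. The limit is therefore $\Pr[G_1+c>\max_{2\le i\le k}G_i]=\bar\pi_k(c)$.

As in Theorem 3.2, choose $a_d$ so that $p_2$ has the prescribed value. The terms of the series in (12) are nonnegative, so Fatou's lemma shows that the bound is approached. $\Box$

## 4 Estimation

We first find the exact range of $p_K$ over admissible densities with two given accuracies. We then account for sampling error.

### 4.1 Extrapolation from two accuracies

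For $a\ge0$, define admissible densities by

$$\eta^+_{a,b}(\Phi(w))\propto e^{aw}\,\mathbf 1\{w\ge b\},\qquad \eta^-_{a,b}(\Phi(w))\propto e^{a\min(w,b)}.$$

We allow $b=-\infty$ in the first family and $b=\infty$ in the second, so both contain $\eta_a$. We also add to the second family its limits $\eta^-_{\infty,b}=\eta^+_{0,b}$, which are step densities. The following argument adapts the treatment of the log-concave moment problem in [12].

**Theorem 4.1.** *Let $\eta$ be admissible and $2\le j<k$. Each family has a member with the same $p_j$ and $p_k$ as $\eta$. The accuracies $p_K^\pm$ of these members satisfy $p_K^-\le p_K\le p_K^+$ for every $K>k$.*

**Proof.** If $p_k=1/k$, then $\eta\equiv1$, which belongs to both families. Otherwise there is a unique finite $b_*$ for which the step density $\eta^+_{0,b_*}$ has $k$-class accuracy $p_k$.

In both families, the $k$-class accuracy is continuous in $(a,b)$. It is strictly increasing in $a$, by the monotone likelihood ratio property. In the first family with $b\le b_*$, and in the second with $b>b_*$, it is at most $p_k$ at $a=0$ and exceeds $p_k$ for large $a$. So a unique $a(b)$ matches $p_k$, and it is continuous in $b$. In the second family, $a(b)\to\infty$ as $b\downarrow b_*$, because every finite $a$ falls short at $b_*$. Each family thus contains a continuous path from $\eta_{c_k}$ to $\eta^+_{0,b_*}$ along which the $k$-class accuracy is $p_k$.

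At the start of the path, the $j$-class accuracy is at most $p_j$, by (4). At the end it is at least $p_j$, by Lemma 2.1, since $\eta-\eta^+_{0,b_*}$ has pattern $(+,-,+)$. Some point of each path therefore matches $p_j$.

Call these points $\eta^+$ and $\eta^-$. The difference $\eta-\eta^+$ is nonnegative below the break point and has pattern $(-,+,-)$ above it, so its pattern is $(+,-,+,-)$. The difference $\eta-\eta^-$ has pattern $(-,+,-)$ below the break point and is nondecreasing above it, so its pattern is $(-,+,-,+)$. Apply Lemma 2.1 with $S=\{0,j-1,k-1\}$. $\Box$

### 4.2 Confidence bands

Suppose the Bayes classifier is run on $k$ random classes, with $m\ge1$ independent test points per class. Let $V_{i,r}$ be the number of wrong classes ranked below the true one at the $r$-th test point of class $i$, with ties broken independently at each point. As in [1], for $2\le l\le k$ we use the unbiased estimator

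$$\hat p_l=\frac1{km}\sum_{i=1}^k\sum_{r=1}^m\binom{V_{i,r}}{l-1}\Big/\binom{k-1}{l-1}.$$

Fix $2\le j<k$ and $\alpha\in(0,1)$, and put $h=\sqrt{\log(4/\alpha)/k}$. Let $\mathcal C$ be the set of admissible densities whose $j$-class and $k$-class accuracies are within $h$ of $\hat p_j$ and $\hat p_k$. Let $B_K$ be the smallest closed interval containing their $K$-class accuracies. By Theorem 4.1, for $K>k$ each endpoint can be found by a search over two parameters. The construction uses only the ranks.

**Theorem 4.2.** *For every Gaussian population, the following hold together with probability at least $1-\alpha$.*

1. *$p_K\in B_K$ for every $K\ge2$.*
2. *$p_K\le\bar\pi_K(\bar\pi_k^{-1}(\hat p_k+h))$ for every $K\ge k$, where the right side is read as $1$ if $\hat p_k+h\ge1$.*
3. *If (5) holds, every $B_K$ has length at most $C'_\epsilon(\Delta+h)$, where $C'_\epsilon$ depends only on $\epsilon$.*

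**Proof.** Given the centres, $\hat p_l$ is an average of $km$ independent variables in $[0,1]$. Its conditional mean is the average, over subsets $S$ of $l$ classes, of

$$\frac1l\int\max_{i\in S}f(y-\theta_i)\,dy.$$

Changing one centre changes this quantity by at most $1/l$, and affects a fraction $l/k$ of the subsets. So the conditional mean has bounded differences $1/k$. (This property underlies the variance bound for Bayes accuracy in [15].)

Apply Hoeffding's lemma conditionally to the test points, and then to the martingale obtained by revealing the centres one at a time. This gives

$$\mathbf E\,e^{\lambda(\hat p_l-p_l)}\le\exp\Big(\frac{\lambda^2}{8km}+\frac{\lambda^2}{8k}\Big)\le e^{\lambda^2/(4k)}.$$

Hence $\Pr[|\hat p_l-p_l|>h]\le2e^{-kh^2}=\alpha/2$. Together with Theorem 3.1, this shows that $\eta\in\mathcal C$ with probability at least $1-\alpha$. On this event, statement 1 is immediate and statement 2 follows from (4).

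For statement 3, we may assume that $h$ is small in terms of $\epsilon$, since $B_K\subset[0,1]$. Any $\tilde\eta\in\mathcal C$ has $j$-class and $k$-class accuracies within $2h$ of $p_j$ and $p_k$. By (3), its implied separation at $k$ is within $O_\epsilon(h)$ of $c_k$. By (2), it satisfies (5) with $\epsilon/2$ in place of $\epsilon$, and its residual is at most $\Delta+O_\epsilon(h)$. Theorem 3.3 and (2) now place its $K$-class accuracy within $O_\epsilon(\Delta+h)$ of $\bar\pi_K(c_k)$, for every $K$. $\Box$

Coverage does not require the high-dimensional formula to be accurate. When (5) holds and the formula fits at $j$ to within $O(k^{-1/2})$, the band has width $O(k^{-1/2})$ however large $K$ is.

## 5 Results

*A numerical illustration.* The experiment of Kay et al., as summarized in [1], has accuracy a little above $0.75$ on $1750$ images, extrapolated to $0.10$ at about $10^{9.5}$ images. Approximate evaluation of $\bar\pi_k$ gives $c\approx4.1$ for $p_{1750}=0.75$. The curve $\bar\pi_K(c)$ reaches $0.10$ near $K=2\times10^7$ and is about $0.02$ at $K=10^{9.5}$. By Theorem 3.2, no Gaussian population with that Bayes accuracy does better, whatever its dimension, covariance or log-concave noise. The larger extrapolation therefore requires a departure from our model, such as heterogeneous noise levels or a suboptimal decoder.

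*Log-concavity of the noise cannot be dropped.* Take $\Sigma=(c^2/d)I$ with $c>0$, and let the noise be an equal mixture of $N(0,I)$ and $N(0,4I)$. The Bayes rule picks the nearest centre, as it does for each component. By the limit in Theorem 3.2, the accuracies tend to those of $(\eta_c+\eta_{c/2})/2$. This density is strictly log-convex in $w$, so its difference from any $\eta_a$ has pattern $(+,-,+)$. Lemma 2.1 then gives $c_3>c_2$ for large $d$.

*Log-concavity of the centres is not enough.* Take $d=1$, standard exponential centres, and noise uniform on $[0,L]$. The expected range of $k$ centres is $H_{k-1}=\sum_{i<k}1/i$. So (1) gives $kp_k=1+(H_{k-1}+o(1))/L$ as $L\to\infty$. On the other hand, $k\bar\pi_k(c)=1+e_kc+O(c^2)$ as $c\to0$, where $e_k\le\sqrt{2\log k}$ is the expected maximum of $k$ standard normals. Thus $Lc_k\to H_{k-1}/e_k$, which is unbounded in $k$. Hence $c_K>c_2$ for suitable $K$ and $L$.

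## 6 Discussion

For Gaussian populations, the high-dimensional curve is the flattest accuracy curve possible, and an accuracy curve that nearly meets it at two separated sizes stays close to it at all sizes. Both facts follow from the log-concavity in Theorem 3.1, which can also be imposed, together with monotonicity, on other estimators of $\eta$.

The results concern Bayes accuracy. If a classifier has $k$-class accuracy $x$ and is within $e$ of optimal, with $x+e<1$, then no classifier exceeds $\bar\pi_K(\bar\pi_k^{-1}(x+e))$ on $K$ classes. Without a bound on $e$ we make no claim. Also, Theorem 4.2 guarantees a narrow band only when the residual $\Delta$ is small, and we have not optimized $C_\epsilon$.

Theorems 3.2 and 3.4 are sharp over Gaussian populations themselves, while Theorem 4.1 is sharp over admissible densities. We do not know which admissible densities are limits of Gaussian populations. An answer could narrow the bands further.
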